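# On Ordinal VC-Dimension and Data of Bounded Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martin, Sharma and Stephan proved that the ordinal VC-dimension of a logical paradigm equals its predictive complexity when the data are closed under boolean operators. We determine what remains of this equality when the data are all DNF and CNF formulas of width at most $k$ over an arbitrary set of sentences, with $k\ge2$. Either measure is then defined iff the other is. If the predictive complexity is $\omega\times\alpha+n$, the VC-dimension is $\omega\times\alpha+d$ with $c\min(n,\sqrt{kn})\le d\le n$. Our main result is a matching construction: for all $k\ge2$, all $n$ and all countable $\alpha$, some countable compact paradigm has $d\le C\sqrt{kn}$. The positive constants $c$ and $C$ are absolute. Hence, for $2\le k\le d$, the largest number of mistakes that can be forced in width $k$ and VC-dimension at most $d$ is $\Theta(d^2/k)$.

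**Keywords:** Inductive inference, VC-dimension, predictive complexity, bounded width, random restrictions.

## 1 Introduction

VC-dimension counts the questions that can be fixed in advance and still receive every combination of answers. Predictive complexity counts the mistakes that can be forced when each question may depend on the earlier answers. It is the ordinal form of Littlestone's mistake bound [7], and has reappeared in the theory of universal learning [3]. In general the second measure can be far larger than the first. Martin, Sharma and Stephan [10] showed that they coincide when the data are closed under boolean operators, because a case distinction on the earlier answers can then be written into a single formula. This has a price. When atomic data force $n$ mistakes, the resulting formulas have disjunctive normal forms with up to $n$ literals in each conjunction.

We ask whether shorter conjunctions can do as well. We allow every disjunction, however long, of conjunctions of at most $k$ literals, together with its negation. For $k=1$ the VC-dimension gives no bound on predictive complexity. For $k\ge2$ the two measures have the same limit part. Moreover, if the finite part of the predictive complexity is $n$, then the least possible finite part of the VC-dimension is
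$$\Theta\bigl(\min(n,\sqrt{kn})\bigr),$$
uniformly in $k$ and $n$ (Proposition 19). So the width used in [10] is optimal up to a constant factor, even if the equality is only to be kept up to a constant factor.

The closest earlier result is a recent theorem of Hanneke and Shaeiri [4], which sharpens work on unavoidable traces [2]. For finite paradigms it implies that the VC-dimension is at least of order $\sqrt n$, with no gain as $k$ grows. We use it for $k<80$. For larger $k$ we follow their plan of joining patterns level by level, but we join $2^{\Omega(k)}$ patterns for the price at which they join two. This yields the factor $\sqrt k$.

We know of no earlier example that separates the two measures by an unbounded factor for such data. Ours is a tree of iterated random restrictions. The switching lemma [5, 6] shows that any given tuple of formulas takes few values on its leaves. The difficulty is to defeat all tuples with one tree, since the formulas have unbounded size. For this we prove that, on the leaves, every formula is equivalent to a short one.

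Section 2 fixes the notation. Section 3 reduces the problem to finite paradigms. Section 4 bounds the gap between the two measures, Section 5 shows that the bound is attained, and Section 6 concludes.

## 2 Background

We write $\log$ for the logarithm in base 2. All constants, including those hidden in $O(\cdot)$, are absolute. In particular they do not depend on $k$.

A *logical paradigm* [10] is a triple $\mathcal P=(\mathcal V,\mathcal D,\mathcal W)$ made of a countable vocabulary, a nonempty set of sentences called data, and a nonempty set of structures. Fix $k\ge1$ and a nonempty set $\mathcal A$ of sentences, called *atoms* although they need not be atomic. A *literal* is an atom or its negation. In this paper a *term* is a set of at most $k$ literals on distinct atoms, read as a conjunction. The empty term is true. A *$k$-DNF* is a finite disjunction of terms, and a *$k$-CNF* is the negation of a $k$-DNF.

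**Definition 1.** $\mathcal P$ has *width $k$* iff $\mathcal D$ is the set of all $k$-DNFs and $k$-CNFs over some set of atoms.

An *assignment* is a member of $\{0,1\}^{\mathcal A}$. Let $X$ be a nonempty set of assignments. A finite set $E$ of formulas divides $X$ into $2^{|E|}$ *cells*, one for each combination of truth values, and $X$ *shatters* $E$ iff no cell is empty.

**Definition 2.** For a set $E$ of $k$-DNFs shattered by $X$, let $\mathrm{rk}(E)$ be the supremum of $\mathrm{rk}(E')+1$ over the shattered sets $E'$ obtained by adding one $k$-DNF to $E$. Put $\mathrm{vc}(X)=\mathrm{rk}(\emptyset)$.

By recursion on the ordinal $\gamma$, put $\mathrm{pr}(X)\le\gamma$ iff for every $k$-DNF $\varphi$, some cell $U$ of $\{\varphi\}$ is empty or satisfies $\mathrm{pr}(U)<\gamma$.

A value that these recursions leave undefined is treated as larger than all ordinals.

Suppose that $\mathcal P$ has width $k$, and let $X$ be the set of assignments induced by its structures. Then $\mathrm{vc}(X)$ is the *VC-dimension* of $\mathcal P$ and $\mathrm{pr}(X)$ is its *predictive complexity* [10, Definition 2 and Property 8]. Indeed, the $k$-CNFs produce the same cells as the $k$-DNFs. Both values depend only on which clopen subsets of $\{0,1\}^{\mathcal A}$ meet $X$, so we may replace $X$ by its closure.

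**Property 3.** *If $U$ is a cell of a shattered set $E$, then $\mathrm{rk}(E)\le\mathrm{pr}(U)$. If $W$ is finite, then $\mathrm{vc}(W)\le\mathrm{pr}(W)\le\log|W|$.*

The first claim follows by induction on $\mathrm{pr}(U)$. The last inequality holds because one of two cells always has at most half of the points.

**Definition 4.** A *star* is a set $Z$ of assignments, with terms $(T_x)_{x\in Z}$, such that for all $x,y\in Z$ we have $y\models T_x$ iff $y=x$.

**Property 5.** *If $\mathrm{vc}(W)\le d<\omega$, then every star in $W$ has fewer than $2^{d+1}$ members. If every star in $W$ has at most $\sigma$ members, then every $k$-DNF agrees on $W$ with one that has at most $\sigma$ terms.*

For the first claim, note that every subset of a star is cut out by a $k$-DNF. For the second, delete redundant terms until each term is the only true one at some point of $W$. These points form a star.

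We use Ramsey's theorem, the minimax theorem, and Sauer's lemma [13]. The latter says that if $\mathrm{vc}(W)\le d$ and $M\ge d\ge1$, then an $M$-tuple of $k$-DNFs takes at most $(eM/d)^d$ values on $W$. We also need two more recent results.

**Fact 6** ([4, Theorem 5]). *There is $c_0>0$ with the following property. Let $W$ be finite with $|W|\ge2$, and let $v$ be the largest number of atoms that $W$ shatters. Then for some $q\ge|W|^{c_0/v}-1$ there are $x_1,\dots,x_q\in W$ and atoms $a_1,\dots,a_q$ such that the matrix $(x_i(a_j))$ has its ones exactly where $i=j$, or exactly where $i\ne j$, or exactly where $i\le j$.*

**Fact 7** ([8, Theorem 1.1]). *Let $0<\varepsilon<1$. In every $k$-DNF one can keep at most $(2+\frac1k\log\frac1\varepsilon)^{O(k)}$ terms and delete the others, changing the truth value on at most a fraction $\varepsilon$ of all assignments.*

## 3 The limit parts of the complexity measures

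For a closed set $X$ of assignments, $X^{(\beta)}$ denotes its Cantor–Bendixson derivative of order $\beta$. Such derivatives were related to mind changes in [9]. If $X$ is uncountable, no derivative is empty. If $X$ is countable and nonempty, there is a last nonempty derivative, and it is finite.

**Proposition 8.** *Let $k\ge2$, and let $X$ be closed and nonempty. If $X$ is uncountable, then $\mathrm{vc}(X)$ and $\mathrm{pr}(X)$ are undefined. If $X$ is countable, with last nonempty derivative $W=X^{(\alpha)}$, then*
$$\mathrm{vc}(X)=\omega\times\alpha+\mathrm{vc}(W),\qquad \mathrm{pr}(X)=\omega\times\alpha+\mathrm{pr}(W).$$

*Proof.* We first show by induction on $\beta$ that

$(*)$ if every cell of $E$ meets $X^{(\beta)}$, then $\mathrm{rk}(E)\ge\omega\times\beta$.

Only the successor step needs an argument. Suppose that each cell $U_i$ of $E$ contains a point $z_i\in X^{(\beta+1)}$. Choose points $y_{i,j}\ne z_i$ in $U_i\cap X^{(\beta)}$ that converge to $z_i$ as $j\to\infty$. Choose a literal $\ell_{i,j}$ that is true at $y_{i,j}$ and false at $z_i$.

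By Ramsey's theorem, we can pass to an infinite set of indices $j$ on which the value of $\ell_{i,j}$ at $y_{i',j'}$ depends only on $i$, $i'$ and the sign of $j-j'$. By convergence, $\ell_{i,j}$ is then false at $y_{i,j'}$ for $j'>j$. After renumbering the indices, the formula
$$\psi_u=\bigvee_i(\ell_{i,2u}\wedge\neg\ell_{i,2u-1})$$
is true at $y_{i',2u'}$ iff $u'=u$. Given $t$, index $\psi_1,\dots,\psi_{2^t}$ by $\{0,1\}^t$. For each of the $t$ coordinates, add to $E$ the disjunction of the $\psi_u$ whose index has a 1 there. Every cell of the enlarged set meets $X^{(\beta)}$. So $\mathrm{rk}(E)\ge\omega\times\beta+t$ for all $t$, which proves $(*)$.

The uncountable case follows from $(*)$ and Property 3. Let $X$ be countable. Applying $(*)$ to a largest set shattered by $W$ gives the lower bound on $\mathrm{vc}(X)$. Applying it with $X$ replaced by a clopen subset $U$ that meets $W$ gives $\mathrm{pr}(U)\ge\mathrm{vc}(U)\ge\omega\times\alpha$. By induction on $j$, it follows that $\mathrm{pr}(U\cap W)\ge j$ implies $\mathrm{pr}(U)\ge\omega\times\alpha+j$. This gives the lower bound on $\mathrm{pr}(X)$.

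Conversely, if a clopen $U\subseteq X$ has last nonempty derivative $U^{(\beta)}$, then
$$\mathrm{pr}(U)\le\omega\times\beta+\mathrm{pr}(U^{(\beta)}).$$
This follows by induction on the right hand side, since for every $\varphi$, some cell of $\{\varphi\}$ either misses $U^{(\beta)}$ or meets it in a set with a smaller value of $\mathrm{pr}$. Taking $U=X$ bounds $\mathrm{pr}(X)$.

Finally, if $X$ shatters $E$ and $W$ does not, then some cell misses $W$, so $\mathrm{rk}(E)<\omega\times\alpha$ by Property 3. Downward induction on $|E|$ now gives $\mathrm{rk}(E)\le\omega\times\alpha+(\mathrm{vc}(W)-|E|)$ for all $E$ shattered by $W$. Take $E=\emptyset$. ∎

The hypothesis $k\ge2$ cannot be removed.

**Example 9.** Take an atom $a_q$ for each rational $q$. For each real $t$, take a structure in which $a_q$ holds iff $q<t$. A 1-DNF is false on an interval of values of $t$, and three intervals produce at most seven nonempty cells. So in width 1 the VC-dimension is at most 2. The predictive complexity is undefined, since every interval with nonempty interior is split by an atom into two such intervals.

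## 4 Relationships between the finite parts

We now bound the size of a finite set $W$ in terms of $\mathrm{vc}(W)$. Finitely many atoms separate the points of $W$, and we discard the others. Until Proposition 14 we assume that $\mathrm{vc}(W)\le d$ and $80\le k\le d$. Put
$$r=\lfloor k/10\rfloor,\qquad b=2r+14,\qquad K=2^b,\qquad S=2^{r-2},\qquad \theta=(2/3)^k.$$
Then $4KS\theta\le2^{3r+14-k/2}\le1/4$.

A *weighting* $\rho$ gives each term a nonnegative weight. We write $\rho[y]$ for the total weight of the terms true at $y$. Call $\rho$ *admissible on $U$* iff $\rho[y]\le1$ for all $y\in U$. Call a probability distribution $\nu$ on terms *thin* iff $\nu[y]\le\theta$ for all $y\in W$.

**Lemma 10.** *Let $U\subseteq W$ with $|U|\ge k2^{d+1}$. There is a random pair $(x,T)$, with $x\in U$ and $x\models T$, such that the distribution of $T$ is thin.*

*Proof.* Otherwise, by the minimax theorem, some distribution $\mu$ on $W$ gives probability $\mu(T)>\theta$ to every term $T$ that is true somewhere in $U$. For $x\in U$, let $T_x$ minimize $(3/2)^{|T|}\mu(T)$ among the terms true at $x$, and let $f(x)$ be the minimum. Comparison with the empty term gives $2^{-k}<f(x)\le1$ and $|T_x|<k$.

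Suppose that $y\in U\setminus\{x\}$ satisfies $T_x$. Take a literal $\ell$ that is true at $x$ and false at $y$. Minimality gives $\mu(T_x\wedge\ell)\ge\frac23\mu(T_x)$. Hence $\mu(T_x\wedge\neg\ell)\le\frac13\mu(T_x)$, and so $f(y)\le f(x)/2$.

For each $i<k$, the points with $2^{-i-1}<f(x)\le2^{-i}$ therefore form a star. By Property 5, $|U|<k2^{d+1}$, a contradiction. ∎

The next lemma is the source of the gain in $k$. It reduces weights by a factor $2^r$, at a cost that does not depend on $r$.

**Lemma 11.** *Let $\rho$ be admissible on a nonempty $U\subseteq W$. There are $U'\subseteq U$ with $|U'|\ge2^{-17d}|U|$, and a set $\Lambda$ of terms of total weight at most $K$, such that at each $y\in U'$ the true terms outside $\Lambda$ have total weight at most $2^{-r}$.*

*Proof.* Suppose not. Ignore the terms that are true nowhere in $U$, so that all weights are at most 1. Call $Y\subseteq U$ *large* iff $|Y|\ge2^{1-17d}|U|$. Call a term *rare in $Y$* iff it is true at no more than $|Y|/K$ points of $Y$. By double counting, the terms that are not rare in $Y$ have total weight at most $K$. So if $Y$ is large, then for at least half of its points $y$, the rare terms true at $y$ have total weight more than $2^{-r}$. Call these points *useful*.

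For $t\le\lceil10d/b\rceil$ we construct sets $U=U_0\supseteq U_1\supseteq\cdots$ and $b$-tuples $Q_1,Q_2,\dots$ of $k$-DNFs. The *classes* of $U_t$ are the nonempty fibres of $(Q_1,\dots,Q_t)$ on $U_t$. We require that
$$|U_t|\ge2^{-(r+5)t}|U|,\qquad\text{and that each class has at most }(4/K)^t|U|\text{ points.}$$

Suppose that $U_t$ is given and $bt<10d$. Then $|U_t|\ge2^{-5d}|U|$, while the classes that are not large cover at most $2^{1-7d}|U|$ points. So at least a quarter of the points of $U_t$ are useful points of large classes.

Select each term $T$ independently with probability $\rho(T)/2$, and give it an independent uniform label in $\{0,1\}^b$. The $j$-th formula of $Q_{t+1}$ is the disjunction of the selected terms whose label has a 1 in position $j$. Call a point *single* iff exactly one selected term is true at it. The value of $Q_{t+1}$ at such a point is the label of that term. A point $y$ of a class $Y$ is put into $U_{t+1}$ iff it is single and at most $4|Y|/K$ single points of $Y$ have the value $Q_{t+1}(y)$. The new classes then satisfy the size bound.

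Let $y$ be useful in $Y$, and let $T$ be a rare term true at $y$. With probability at least $\rho(T)/4$, it is the only selected term true at $y$. Condition on this event. At most $|Y|/K$ points of $Y$ satisfy $T$, and every other single point receives the label of $T$ with probability $1/K$. By Markov's inequality, $y\in U_{t+1}$ with conditional probability at least $1/2$. Summing over $T$, we get $y\in U_{t+1}$ with probability at least $2^{-r-3}$. Some outcome therefore has $|U_{t+1}|\ge2^{-r-5}|U_t|$.

At the last stage we have $M=bt\ge10d$ formulas and at least $2^{(b-r-7)t}=2^{M/2}$ classes. This exceeds $(eM/d)^d$, contrary to Sauer's lemma. ∎

**Definition 12.** A *family of height $h$ in $U$* is a list $F=(x_s,T_s)_{s\in\{1,\dots,S\}^h}$ with $x_s\in U$ and $x_s\models T_s$. A position $i\in\{1,\dots,h\}$ is a *conflict* of $s$ iff $x_{s'}\models T_s$ for some $s'$ whose first difference from $s$ is at position $i$. We write $\rho[F]$ for the total weight of the terms that are true at some $x_s$.

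A *scheme* is a probability distribution on such families for which, when $s$ is uniform and independent of $F$,

- the distribution of $T_s$ is thin, and
- the expected number of conflicts of $s$ is at most $h/4$.

Both conditions are linear, so the schemes of height $h$ in $U$ form a compact convex set.

**Lemma 13.** *Let $U\subseteq W$ with $|U|\ge k2^{d+1+17dh}$, and let $\rho$ be admissible on $U$. Some scheme of height $h$ in $U$ satisfies $\mathbb E\,\rho[F]\le2K$.*

*Proof.* For $h=0$, use Lemma 10. To pass from $h$ to $h+1$, take $U'$ and $\Lambda$ from Lemma 11. Let $\rho'$ vanish on $\Lambda$ and equal $2^r\rho$ elsewhere. For every thin $\nu$, the weighting $(\rho'+\nu/\theta)/2$ is admissible on $U'$. By induction, some scheme of height $h$ in $U'$ satisfies
$$\mathbb E\bigl(\rho'[F]+\nu[F]/\theta\bigr)\le4K.$$
The left hand side is affine in the scheme and in $\nu$. By the minimax theorem, a single scheme $\pi$ satisfies the inequality for all thin $\nu$. In particular it does so when $\nu$ is the distribution of $T_s$ under $\pi$ itself.

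Draw $S$ independent families from $\pi$, and join them into a family $F^+$ of height $h+1$ by means of a new first coordinate. The distribution of terms is unchanged. The new position is a conflict with probability at most $S\,\mathbb E\,\nu[F]\le4KS\theta\le1/4$. So we have a scheme, and
$$\mathbb E\,\rho[F^+]\le K+S\cdot2^{-r}\cdot4K=2K.\qquad∎$$

**Proposition 14.** *If $W$ is finite, $2\le k\le d$ and $\mathrm{vc}(W)\le d$, then $\log|W|=O(d^2/k)$.*

*Proof.* Suppose that $k<80$ and $|W|\ge2$. Each pattern in Fact 6 is a star. In the triangular case, use the terms $a_1$ and $a_i\wedge\neg a_{i-1}$ for $i>1$. By Property 5, $|W|^{c_0/d}\le2^{d+1}$, which suffices.

Suppose that $k\ge80$. Put $h=\lceil40(d+1)/k\rceil=O(d/k)$. It is enough to refute $|W|\ge k2^{d+1+17dh}$. Under that assumption, Lemma 13 gives a family of height $h$ whose indices have at most $h/4$ conflicts on average.

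View the indices as the leaves of an $S$-ary tree. Independently, each internal node is declared *open* with probability $1/2$, and otherwise points to a uniformly chosen child. Retain $s$ iff the nodes on its branch point towards $s$ at its conflicts and are open at all other positions. Two retained branches separate at an open node, so that position is a conflict of neither. The retained points are thus distinct and form a star.

An index with $j$ conflicts is retained with probability $2^{-h}S^{-j}$. By convexity, the expected size of the star is at least
$$(S^{3/4}/2)^h=2^{(3r-10)h/4}\ge2^{kh/40}\ge2^{d+1}.$$
This contradicts Property 5. ∎

## 5 Paradigms with the largest gap

In this section $k\ge2$, the set of atoms is finite until Proposition 19, and $p=1/(200k)$. A *random restriction* treats the atoms independently. It leaves each one unassigned with probability $p$, and otherwise gives it a uniform value.

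We begin with two tools. The first is a form of the extended switching lemma of [6], which we prove by Razborov's encoding [12].

**Lemma 15.** *Let $D>0$ be even. The probability that a given $D$-tuple of $k$-DNFs takes more than $2^{D/2}$ values on the completions of a random restriction $\xi$ is at most $2^{-D}$.*

*Proof.* Order the terms of each formula and the literals of each term. Starting from $\xi$, evaluate the formulas in turn. As long as the current formula has no satisfied term and has a term that is not falsified, query all unassigned atoms of the first such term.

Put $t=D/2$. If there are more than $2^t$ values, some run makes more than $t$ queries. Keep its first $t$ queries, which fall into blocks, one for each term visited. Extend $\xi$ to $\xi^*$ by giving each queried atom the value that satisfies its literal in the term of its block.

Record which formulas have a block. For each query, record its position in its term, its answer, and whether the next query belongs to the same term, to another term of the same formula, or to another formula. There are at most $2^D(6k)^t$ records.

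The record and $\xi^*$ determine $\xi$. Indeed, suppose that the earlier blocks have been found and their values in $\xi^*$ replaced by the recorded answers. The term of the next block is then the first term of the relevant formula that is not falsified, and the record identifies the atoms of the block.

Since $\Pr(\xi)=(2p/(1-p))^t\Pr(\xi^*)$, the probability in question is at most $2^D(12kp/(1-p))^t\le2^{D-4t}$. ∎

A distribution $\nu$ on terms is *$\kappa$-spread* iff every set $R$ of literals is included in a random term with probability at most $\kappa^{-|R|}$. This notion, and the method of reaching it by fixing common literals, come from [1]. The comparison of planted and uniform distributions in the next proof follows an idea used in [11]. As before, $\nu[y]$ is the weight of the terms true at $y$.

**Lemma 16.** *Let $J\ge2$ be an integer, let $\nu$ be $J^2$-spread, and put $\zeta=2^{-5k-12}J^{-2}$. For a set of terms $T$ of $\nu$-measure at least $1/2$, a uniform model $y$ of $T$ satisfies $\nu[y]<\zeta$ with probability at most $2^{1-kJ/2}$.*

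*Proof.* Let $V$ contain each atom independently with probability $1/J$. For $y\models T$, let $y_{V,T}$ be the restriction of $y$ to $V$ and the atoms of $T$. For a partial assignment $z$, viewed as a set of literals, put
$$\lambda(z)=\sum_{T'\subseteq z}\nu(T')(2J)^{|T'|}.$$
Draw $T$ from $\nu$, and then a uniform model $y$ of $T$. The distribution of $y_{V,T}$ has density $\lambda$ with respect to that of a uniform assignment restricted to $V$. So with $\delta=2^{-k-4}$, we have $\Pr(\lambda(y_{V,T})\le\delta)\le\delta$. For a set of terms $T$ of measure at least $1/2$, the conditional probability given $T$ is at most $2\delta$. Fix such a term.

Distribute the atoms independently and uniformly among $J$ parts $V_1,\dots,V_J$. Let $A_j$ be the event $\lambda(y_{V_j,T})\le\delta$. For each $j$, the part $V_j$ satisfies $\Pr_y(A_j)>2^{-k}$ with probability at most $1/8$. So with probability at least $3/4$, at least $J/2$ parts satisfy $\Pr_y(A_j)\le2^{-k}$. For a fixed partition the events $A_j$ are independent. For such a partition, they therefore all hold with probability at most $2^{-kJ/2}$.

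Call $y$ *poor* iff $\mathbb E_V\lambda(y_{V,T})\le\delta/(4J)$. For a poor $y$, all $A_j$ hold with probability at least $3/4$ over the partition. Combining the two estimates gives $\frac12\Pr(y\text{ is poor})\le2^{-kJ/2}$.

It remains to see that $\nu[y]<\zeta$ makes $y$ poor. Spreadness gives
$$\sum_{T'}\nu(T')J^{2|T'\cap T|}\le\sum_{R\subseteq T}J^{2|R|}J^{-2|R|}\le2^k.$$
By the Cauchy–Schwarz inequality,
$$\mathbb E_V\lambda(y_{V,T})=\sum_{T':\,y\models T'}\nu(T')\,2^{|T'|}J^{|T'\cap T|}\le2^{3k/2}\sqrt{\nu[y]}<\frac{\delta}{4J}.\qquad∎$$

We now describe the construction. Let $L$ be an integer larger than a suitable absolute constant, and put
$$g=kL,\qquad B=4^g,\qquad N=B^L=2^{2kL^2},\qquad m=g^4p^{-L}.$$
Take $m$ atoms. There are at most $\tau=(2m+1)^k$ terms, and $\log\tau=O(kL\log k)$.

Take the complete $B$-ary tree of depth $L$. It has $N$ leaves and fewer than $N$ internal nodes. The root carries the empty assignment. Every other internal node extends the partial assignment of its parent by an independent random restriction of the unassigned atoms. Every leaf carries an independent uniform completion of the assignment of its parent.

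A *side node* of an internal node $v$ is a node that is not on the path from the root to $v$, but whose parent is. In particular the children of $v$ are side nodes. Given the assignments on that path, leaves at or below distinct side nodes are independent. Each is a uniform completion of the assignment of the parent of its side node.

**Lemma 17.** *With probability at least $1-N^{-2}$, every star among the leaves has at most $2^{O(g)}$ members.*

*Proof.* Put $\kappa=4^L$, and consider a star $Z$, with one leaf chosen for each member. For a node $v$ and a set $H$ of literals, let $Z(v,H)$ consist of the members $x$ at or below $v$ with $H\subseteq T_x$.

We descend from the root $v_0$, starting with $H=\emptyset$. At the internal node $v_a$, replace $H$ by $H\cup R$ as long as some nonempty $R$ disjoint from $H$ satisfies
$$|Z(v_a,H\cup R)|>\kappa^{-|R|}|Z(v_a,H)|.$$
Call the result $H_a$, and put $Z_a=Z(v_a,H_a)$. Let $v_{a+1}$ be a child that holds the largest fraction of $Z_a$, and write this fraction as $1/q_a$. At most $k$ literals are ever added, and a leaf holds at most one member. Hence
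$$|Z|\le\kappa^k\prod_{a<L}q_a.$$
Since $\kappa^k=4^g$, it suffices to bound the product by $2^{O(g)}$.

Note that for uniform $x\in Z_a$, the term $T_x\setminus H_a$ is $\kappa$-spread. It is true at no member of $Z_a$ other than $x$. In each of the two cases below we exclude one event, which does not depend on $Z$.

*Case 1: $k\le L$.* Put $r=\lceil2^{k+3}\ln N\rceil$ and $u=\lceil2^{k+1}\ln\tau\rceil$. Then $u\le2^{O(k)}L$, and $2kr\le\kappa$ because $L$ is large. Exclude the event that there are

- an internal node $v$,
- $r$ terms on pairwise disjoint sets of atoms, none falsified by the assignment of $v$, and
- $u$ leaves at or below distinct side nodes of $v$,

such that all these terms are false at all these leaves. Given the path to $v$, the $ur$ truth values are independent, and each is true with probability at least $2^{-k}$. So the event has probability at most
$$N^{1+u}\tau^r\exp(-2^{-k}ur)\le N^{1-3u}\le N^{-2}.$$

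Let $t_a\ge q_a$ be the number of children of $v_a$ that hold members of $Z_a$. The depths below $L$ split into at most $k+1$ intervals on which $H_a$ is constant. Consider one of them, say $[i,j]$, with value $H$. We claim that
$$\sum_{i\le a<j}(t_a-1)<u\qquad\text{and}\qquad t_j<u+r.$$

If $T_x=H$ for some $x\in Z_j$, then $Z_a=\{x\}$ throughout the interval, and the claim is clear. Otherwise, greedily choose $r$ members of $Z_j$ whose terms $T_x\setminus H$ use disjoint sets of atoms. This is possible because each choice rules out at most a fraction $2k/\kappa$ of $Z_j$. None of these terms is falsified at $v_j$, and all of them are false at every member of $Z_i$ that was not chosen. Such members occur under $t_a-1$ side nodes with parent $v_a$ for $i\le a<j$, and under at least $t_j-r$ children of $v_j$. The claim follows.

The last depths of the intervals contribute at most $(u+r)^{k+1}=2^{O(kL)}$ to the product. By the inequality of arithmetic and geometric means, the other depths contribute at most $(1+(k+1)u/L)^L=2^{O(kL)}$.

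*Case 2: $k>L$.* Put $J=22L^2$ and $\eta=N^{-5}$. Then $J^2\le\kappa$ and $2^{1-kJ/2}\le\eta$. With $\zeta$ as in Lemma 16, put
$$s=\lceil\zeta^{-1}\ln(1/\eta)\rceil,\qquad u=\lceil s\log\tau\rceil+3.$$
Both numbers are $2^{O(k)}$.

Let $\psi$ be a disjunction of $s$ terms. Let $\psi^+$ be the disjunction of all terms $T$ over the atoms of $\psi$ with $\Pr(\neg\psi\mid T)\le4\eta$, where probabilities refer to a uniform assignment. Apply Fact 7 to $\psi^+$ with $\varepsilon=N^{-3}$. At most $(2+6L^2)^{O(k)}\le N$ terms are kept, so
$$\Pr(\psi^+\wedge\neg\psi)\le N^{-3}+4\eta N\le N^{-2}.$$
Exclude the event that for some internal node $v$, and some such $\psi$ over the atoms unassigned at $v$, there are $u$ leaves at or below distinct children of $v$ that satisfy $\psi^+\wedge\neg\psi$. Its probability is at most $N\tau^sN^uN^{-2u}\le N^{-2}$.

Fix $a$. For $x\in Z_a$, obtain $T'_x$ from $T_x\setminus H_a$ by deleting the literals assigned at $v_a$. This term is still true at no other member of $Z_a$. Its distribution $\nu$, for uniform $x$, is $\kappa$-spread.

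Let $\psi$ be the disjunction of $s$ independent samples from $\nu$. For every term $T$ given by Lemma 16, the expectation of $\Pr(\neg\psi\mid T)$ is at most $\eta+(1-\zeta)^s\le2\eta$. By Markov's inequality and averaging, we can fix $\psi$ so that $\Pr(\neg\psi\mid T'_x)\le4\eta$ for at least a quarter of the $x\in Z_a$.

These points satisfy $\psi^+$, since literals on atoms outside $\psi$ do not affect the conditional probability. At most $s$ of them satisfy $\psi$. Each child of $v_a$ holds at most $|Z_a|/q_a$ members of $Z_a$, and $|Z_a|\ge q_a$. So at least $q_a/4-s$ children hold a model of $\psi^+\wedge\neg\psi$. Therefore $q_a<4(u+s)=2^{O(k)}$ for every $a$, as required. ∎

**Proposition 18.** *For all $k\ge2$ and $n\in\mathbb N$, there is a set $W$ of $2^n$ assignments with $\mathrm{pr}(W)=n$ and $\mathrm{vc}(W)=O(\sqrt{kn})$. Atoms alone suffice to force $n$ mistakes in $W$.*

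*Proof.* If $n/k$ is bounded by an absolute constant, the full cube on $n$ atoms will do. Otherwise use the construction with $L=\lceil\sqrt{n/k}\,\rceil$. Then $gL\ge n$ and $g=O(\sqrt{kn})$.

We first check that atoms force many mistakes. Divide the atoms into $g$ groups of size $g^3p^{-L}$. A given group has no unassigned atom at a given internal node with probability at most $e^{-g^3}$. Suppose that a node has at least $g$ unassigned atoms, and fix values for the first $g$ of them. Each child gives them these values with probability at least $3^{-g}$. So no child does with probability at most $\exp(-(4/3)^g)$.

There are fewer than $N\le2^{g^2}$ internal nodes, and $g$ is large. So with probability at least $7/8$, every internal node has $g$ unassigned atoms on which its children realize all $2^g$ patterns. Querying these atoms and moving to a corresponding child gives a complete binary tree of atomic questions, of depth $gL$, each branch of which is realized by a leaf.

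We now bound the VC-dimension of the set of leaves. Let $\sigma=2^{O(g)}$ be the bound of Lemma 17. Let $D=C_1g$ for a large even constant $C_1$, and put $M=\lceil\sigma D\log(\tau+1)\rceil+3$. We can choose $C_1$ so that
$$12B\le2^D\qquad\text{and}\qquad MB<2^{D/2}.$$

Fix a $D$-tuple of $k$-DNFs. Call a node *bad* iff the tuple takes more than $2^{D/2}$ values on the completions of its assignment. Leaves are not bad, and the parent of a bad node is bad. Reveal the nodes in breadth-first order. By Lemma 15, each node other than the root is bad with conditional probability at most $2^{-D}$.

The number of subtrees consisting of the root and $M$ other nodes is at most $\binom{(M+1)B}{M}\le(6B)^M$, as one sees by listing the sets of children in breadth-first order. So the probability of $M$ or more bad nodes besides the root is at most $(6B\,2^{-D})^M\le2^{-M}$.

There are at most $(\tau+1)^{\sigma D}\le2^{M-3}$ tuples whose formulas have at most $\sigma$ terms each. With probability at least $7/8$, each of them has fewer than $M$ bad nodes besides the root. Every leaf is at or below a node that is not bad, but whose parent is bad or is the root. There are at most $MB$ such nodes. Hence each of these tuples takes at most $MB\,2^{D/2}<2^D$ values on the leaves.

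Fix an outcome in which the two events of probability at least $7/8$ and the event of Lemma 17 all hold. By Property 5, every $D$-tuple of $k$-DNFs agrees on the leaves with one of the tuples just considered. So the leaves shatter no $D$ formulas. Cut the tree of atomic questions at depth $n$, and let $W$ contain one leaf for each branch. Then $\mathrm{vc}(W)<D$ and $n\le\mathrm{pr}(W)\le\log|W|=n$. ∎

The three propositions combine into the main result.

**Proposition 19.** *There are absolute constants $c,C>0$ such that the following holds for every $k\ge2$.*

- *In a paradigm of width $k$, the VC-dimension is defined iff the predictive complexity is. If the latter is $\omega\times\alpha+n$ with $n\in\mathbb N$, then the former is $\omega\times\alpha+d$, where $c\min(n,\sqrt{kn})\le d\le n$.*
- *For every countable ordinal $\alpha$ and every $n\in\mathbb N$, some paradigm of width $k$ has predictive complexity $\omega\times\alpha+n$ and VC-dimension $\omega\times\alpha+d$ with $d\le\min(n,C\sqrt{kn})$. Its set of structures is countable, and compact in the topology generated by the data.*

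*Proof.* By Proposition 8, the first claim reduces to a finite set $W$ with $\mathrm{vc}(W)=d$ and $\mathrm{pr}(W)=n$. Property 3 gives $d\le n\le\log|W|$. If $d=0$, then $|W|=1$ and $n=0$. If $d\ge k$, Proposition 14 gives $n=O(d^2/k)$. If $1\le d<k$, apply Proposition 14 with both parameters equal to $\max(d,2)$, which is allowed because lowering the width cannot increase the VC-dimension. This gives $n=O(d)$.

For the second claim, take $W$ from Proposition 18. On countably many new atoms, take a closed set $Y$ of assignments such that $Y^{(\alpha)}$ is a single point $z$. For $\alpha>0$, a copy of the ordinal space $\omega^\alpha+1$ will do. Then $X=W\times Y$ is countable and compact, and its last nonempty derivative is $W\times\{z\}$. Atoms with constant values affect neither measure, so Proposition 8 gives the stated values. Finally, take a vocabulary with a constant $\overline0$, a unary function symbol and a unary predicate $P$. Identify the atoms with the sentences $P(\overline j)$, $j\in\mathbb N$, and let $\mathcal W$ consist of the Herbrand structures determined by the members of $X$. ∎

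## 6 Conclusion

Closure under boolean operators plays two roles in the theorem of Martin, Sharma and Stephan. For the limit parts of VC-dimension and predictive complexity to agree, formulas of width 2 are enough. For the finite parts, the loss in width $k\ge2$ is now known up to absolute constants: $n$ mistakes guarantee a VC-dimension of order $\min(n,\sqrt{kn})$, and no more. In particular, a fixed positive fraction of $n$ can be guaranteed only by width proportional to $n$. The examples are probabilistic, and it remains open whether explicit paradigms attain the same gap.
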